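# Admissibility in Location Invariant Estimation of a Restricted Normal Variance

Claude

*Autonomous unpublished manuscript*

This paper asks when the sample mean can be ignored in estimating a normal variance restricted to a half-line. The loss is the entropy loss, and there are $p$ unknown means and $m$ residual degrees of freedom. Under an upper bound on the variance, Stein's improvement disappears: every estimator admissible among functions of the residual sum of squares is admissible among all estimators. Under a lower bound, no such function is both minimax and admissible. The main result is an exact test for the lower-bounded and the unrestricted problems. Let the prior be flat in the means and finite on bounded sets of $\sigma$, with a density $\pi(\sigma)$ that is regularly varying at infinity with index below $m-1$, or satisfies a weaker two-sided condition. Put $W(\sigma)=\sigma^{p+1}\pi(\sigma)$. Then the generalized Bayes estimator is admissible if and only if $\int^\infty \{\log(2+W)\}^p\,W^{-1}\sigma^{-1}\mathrm d\sigma=\infty$. The logarithmic factor cannot be omitted.

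*Key words and phrases:* Admissibility, entropy loss, generalized Bayes estimator, integral test, minimaxity, nuisance parameter, restricted variance, Stein estimator.

## 1. Introduction

Two kinds of information are known to improve the usual estimator of a normal variance. One is the sample mean, as Stein (1964) discovered. The other is a known bound on the parameter, whose use goes back to Katz (1961) and Farrell (1964). Kubokawa (2004, Section 3.3) combined the two, and showed that an estimator which already uses the sample mean can be improved further by using the bound. We ask the reverse question. Once the bound has been used fully, is the sample mean still of any value?

We work with independent observations

$$X\sim\mathcal N_p(\theta,\sigma^2I),\qquad S\sim\sigma^2\chi^2_m,\qquad p,m\ge1 .$$

A positive estimator $d$ of $\sigma^2$ incurs the entropy loss $L(d/\sigma^2)$, where $L(t)=t-\log t-1$. The constant risk of $S/m$ is denoted by $R_0$. Two parameter spaces are treated.

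**[1] Upper bound.**
$$\Omega^-=\{(\theta,\sigma)\mid\theta\in\mathbf R^p,\ 0<\sigma<1\}.$$

**[2] Lower bound.** For known $b\ge0$,
$$\Omega_b=\{(\theta,\sigma)\mid\theta\in\mathbf R^p,\ \sigma>b\}.$$
The value $b=0$ gives the unrestricted problem.

The location invariant estimators are the functions of $S$. They include the generalized Bayes estimator against any prior $\mathrm d\theta\,\pi(\mathrm d\sigma)$. Write $\eta=\sigma^{-2}$, and let $\nu$ be the measure $\sigma^{-m}\pi(\mathrm d\sigma)$ expressed in the variable $\eta$. This estimator is then

$$\delta_\pi(S)=-\frac{M(S)}{2M'(S)},\qquad M(s)=\int e^{-\eta s/2}\,\nu(\mathrm d\eta).\tag{1.1}$$

Let $\delta^-$ and $\delta^+$ correspond to $\mathrm d\sigma/\sigma$ on $\sigma<1$ and on $\sigma>1$. The estimator $\delta^+$ belongs to the minimax class of Kubokawa (2004).

Sections 2 and 3 give opposite answers for these two estimators: $\delta^-$ is admissible and $\delta^+$ is not. Both facts have short proofs. The harder problem is to find where the change occurs as the prior puts more weight on large variances. In Sections 3.1 and 3.2 we prove, under the regularity conditions (A1) and (A2) stated there, that $\delta_\pi$ is admissible on $\Omega_b$ if and only if

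$$\int^\infty\frac{\{\log(2+W(\sigma))\}^p}{W(\sigma)}\,\frac{\mathrm d\sigma}{\sigma}=\infty,\qquad W(\sigma)=\sigma^{p+1}\pi(\sigma).\tag{1.2}$$

The inadmissibility half applies to any estimator of exact order $S$ for large $S$, whether or not it is generalized Bayes. Section 3.3 deduces, with no regularity assumption, that every location invariant minimax estimator on $\Omega_b$ is inadmissible.

Work on the variance with an unknown mean has concentrated on $S/m$ and its scale equivariant improvements; see Brown (1968), Brewster and Zidek (1974), Kubokawa (1994) and, recently, Maruyama (2026). Proskin (1985) proved admissibility of the Brewster–Zidek estimator. For restricted spaces, Marchand and Strawderman (2012) gave a general minimax theorem, and van Eeden (1995) found an admissible minimax estimator of a lower-bounded gamma scale under quadratic loss, with no nuisance parameter. The closest relatives of (1.2) are the integral conditions of Karlin (1958) and Brown (1971), which involve only the reciprocal of a weight. Example 3.2 shows that the corresponding condition $\int^\infty\mathrm d\sigma/(\sigma W)=\infty$ is not necessary here. To our knowledge, (1.2) is the first exact criterion for this class of estimators.

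## 2. Estimation under an Upper Bound

### 2.1. Reduction to the residual sum of squares

The prior on $\theta$ in the next proof was used in testing problems by Lehmann and Stein (1948); see also Kiefer and Schwartz (1965).

**Theorem 2.1.** *On $\Omega^-$, an estimator $\delta(S)$ that is admissible among functions of $S$ is admissible among all estimators. The same is true of minimaxity.*

**Proof.** Suppose that $d(X,S)$ is at least as good as $\delta$. Average its risk over $\theta\sim\mathcal N_p(0,(1-\sigma^2)I)$. With $Y\sim\mathcal N_p(0,I)$ independent of $S$, this gives
$$E_\sigma[L(d(Y,S)/\sigma^2)]\le R(\sigma;\delta)\qquad(0<\sigma<1).$$
The right side is finite at some $\sigma_*$, since otherwise $S/m$ would dominate $\delta$. Hence $\bar d(s)=E[d(Y,s)]$ is finite a.e. By Jensen's inequality, $(\bar d+\delta)/2$ is at least as good as $\delta$, and it is strictly better at $\sigma_*$ unless $d=\delta$ a.e. This proves the first assertion.

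The same averaging shows that the maximum risk of $\bar d$ never exceeds that of $d$, which proves the second. ∎

### 2.2. An admissible minimax estimator

For a finite prior $\Pi$, let $f_\Pi$ be the marginal density of the data and $\delta_\Pi=1/E[\eta\mid\text{data}]$ the Bayes estimator. Its Bayes risk is finite because $S/m$ has constant risk. The Bayes risk of an estimator $d$ exceeds it by
$$\Delta(\Pi,d)=\int L(d/\delta_\Pi)\,f_\Pi .$$
We use the following form of the method of Blyth (1951). It holds whether the data are $(X,S)$ or $S$.

**Lemma 2.1.** *If finite priors $\Pi_n$ satisfy $\Delta(\Pi_n,\delta)\to0$ and $\liminf f_{\Pi_n}>0$ a.e., then $\delta$ is admissible.*

**Proof.** If $d$ is at least as good as $\delta$, then $\Delta(\Pi_n,d)\to0$ as well. By Fatou's lemma, $\liminf\{L(d/\delta_{\Pi_n})+L(\delta/\delta_{\Pi_n})\}=0$ a.e. Hence $d=\delta$ a.e. ∎

**Theorem 2.2.** *The estimator $\delta^-$ is admissible and minimax on $\Omega^-$ for all $p$ and $m$.*

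**Proof.** By Theorem 2.1, we may suppose that only $S$ is observed. Let $\mu_\alpha(s)$ be the mean of a variable $U$ with density $f(u)\propto u^{\alpha-1}e^{-u/2}$ on $u>s$. Then $\delta^-(s)=s/\mu(s)$, where $\mu=\mu_{m/2}$ increases from $\mu(0)=m$. Integration by parts gives
$$0\le\frac{\partial\mu_\alpha}{\partial\alpha}=\operatorname{Cov}(U,\log U)=2-2sf(s)E[\log(U/s)]\le2 .$$
For small $\varepsilon>0$, the prior $\Pi_\varepsilon=\eta^{-1-\varepsilon}\mathrm d\eta$ on $\eta>1$ has mass $1/\varepsilon$ and Bayes estimator $s/\mu_{m/2-\varepsilon}(s)$. Thus $1-2\varepsilon/m\le\delta^-/\delta_{\Pi_\varepsilon}\le1$, and $\Delta(\Pi_\varepsilon,\delta^-)=O(\varepsilon)$. Lemma 2.1 gives admissibility.

For $V\sim\chi^2_m$, the integral expression of the risk difference of Kubokawa (1994) reads
$$R(\sigma;\delta^-)-R_0=E\int_0^{\sigma^2V}\frac{\mathrm d}{\mathrm dt}L\Big(\frac V{\mu(t)}\Big)\mathrm dt=\int_0^\infty\frac{\mu'(t)}{\mu(t)}\Big\{1-\frac{\mu(t/\sigma^2)}{\mu(t)}\Big\}P(V>t/\sigma^2)\,\mathrm dt\le0 .$$
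Together with Fatou's lemma, this shows that $R(\sigma;\delta^-)\to R_0$ as $\sigma\to0$. The Bayes risks of the probability measures $\varepsilon\Pi_\varepsilon$ therefore tend to $R_0$, and $\delta^-$ is minimax. ∎

## 3. Estimation under a Lower Bound

Below, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means that a ratio lies between two such constants. We write $\phi_\eta$ for the density of $\mathcal N_p(0,\eta^{-1}I)$, and $c_m=2^{-m/2}/\Gamma(m/2)$.

### 3.1. A condition for inadmissibility

Consider any estimator $\delta(S)$ such that, for some $K\ge1$ and $s_0>0$,

$$s/K\le\delta(s)\le Ks\qquad(s\ge s_0).\tag{3.1}$$

Let $M(s)$ be a positive multiple of $\exp\{-\int_{s_0}^s\mathrm dt/(2\delta(t))\}$. This agrees with (1.1) when $\delta=\delta_\pi$. By (3.1),

$$(s/t)^{K/2}\le M(t)/M(s)\le(s/t)^{1/(2K)}\qquad(s_0\le s\le t).\tag{3.2}$$

Define
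$$w(s)=s^{(m+p)/2}M(s),\qquad\Lambda(w)=\frac{\{\log(2+w)\}^p}{w},\qquad\lambda(s)=\Lambda(w(s)).$$
Since $\log\Lambda$ is Lipschitz in $\log w$, the function $\log\lambda$ is Lipschitz in $\log s$ on $[s_0,\infty)$. For the same reason, replacing $w$ by a function of the same order does not change the order of $\lambda$.

The next lemma converts integrated information about an analytic function into pointwise information. Polynomial approximation is used in a similar spirit in the theory of normal mixtures, for example by Ghosal and van der Vaart (2001).

**Lemma 3.1.** *Let $\mathcal I=[-1,1]^p$. For each integer $N\ge1$ there is a polynomial $G_N$ with $\int_{\mathcal I}G_N^2\le N^p$ and $|G_N|\le N^{3p/2}$ on $\mathcal I$, such that*
$$\Big|F(0)-\int_{\mathcal I}G_NF\Big|\le Ce^{-N}\sup_{|z|\le4\sqrt p}|F(z)|$$
*for every entire function $F$ on $\mathbf C^p$. The constant depends only on $p$.*

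**Proof.** The orthonormal Legendre polynomials $P_j$ satisfy $|P_j(0)|\le1$ and $|P_j|\le\sqrt{j+1/2}$ on $[-1,1]$. Hence
$$G_N(u)=\prod_{i=1}^p\sum_{j<N}P_j(0)P_j(u_i)$$
has the stated bounds, and $\int_{\mathcal I}|G_N|\le(2N)^{p/2}$. Integration against $G_N$ returns the value at $0$ of every polynomial of degree below $N$.

Let $B$ be the supremum in the statement. For $u\in\mathcal I$, apply Cauchy's estimate to $t\mapsto F(tu)$ on $|t|\le4$. It shows that $F(u)$ differs from its Taylor polynomial of degree $N-1$ by at most $2B4^{-N}$. Finally, $(2N)^{p/2}4^{-N}\le Ce^{-N}$. ∎

**Theorem 3.1.** *If $\delta(S)$ satisfies (3.1) and $\int_{s_0}^\infty\lambda(s)\,\mathrm ds/s<\infty$, then $\delta$ is inadmissible on $\Omega_b$.*

**Proof.** The Lipschitz property gives $\lambda(s)\to0$. Hence $w(s)\to\infty$, and $w$ is bounded away from zero on $[s_0,\infty)$.

Let $\Pi$ be a prior with finite support. For $s\ge s_0$, put
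$$h(x,s)=\frac1{M(s)}\int\eta^{m/2}e^{-\eta s/2}\phi_\eta(x-\theta)\,\mathrm d\Pi ,$$
and define $g(x,s)$ in the same way with the extra factor $\eta\delta(s)-1$ in the integrand. Then
$$f_\Pi=c_ms^{m/2-1}Mh,\qquad\partial_sh=-\frac g{2\delta}\ \text{ a.e.},\qquad y:=\frac gh=\frac\delta{\delta_\Pi}-1 .$$
Set
$$h^*(s)=\sup_xh(x,s),\qquad\zeta(s)=s^{m/2}M(s)\int\min(y^2,|y|)\,h\,\mathrm dx,\qquad\mathcal E=\int_{s_0}^\infty\zeta(s)\frac{\mathrm ds}s .$$
We first show that there are $s_1$ and $C$, not depending on $\Pi$, such that

$$h^*(s_1)\le C\mathcal E .\tag{3.3}$$

Let $s\ge4s_0$. For complex $z$ we have $|\phi_\eta(z-\theta)|=\phi_\eta(\operatorname{Re}z-\theta)e^{\eta|\operatorname{Im}z|^2/2}$. Also $|\eta\delta(s)-1|e^{-\eta s/8}\le C$. With (3.2), these give
$$|g(z,s)|\le Ch^*(s/2)\qquad\text{for }|\operatorname{Im}z|\le\sqrt s/2 .$$
Apply Lemma 3.1 to $F(z)=g(x+z\sqrt s/(8\sqrt p),s)$. Where $|y|\le1$ use the Schwarz inequality, and elsewhere use the uniform bound on $G_N$. Since $s^{-p/2}\int\min(y^2,|y|)h\,\mathrm dx=\zeta/w$, the result is
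$$|g(x,s)|\le C\Big[\{N^ph^*(s)\zeta/w\}^{1/2}+N^{3p/2}\zeta/w+e^{-N}h^*(s/2)\Big].$$
Choose $N=\lceil\log(2+w(s))\rceil$. Then $N^p/w\le C\lambda$, $e^{-N}\le C\lambda$ and $N^{3p/2}/w\le C$. Hence

$$s|\partial_sh(x,s)|\le C\big[\zeta(s)+\lambda(s)\{h^*(s)+h^*(s/2)\}\big].\tag{3.4}$$

To remove $h^*(s/2)$, let $\bar h(t)$ be the average of $h(\cdot,t)$ over the ball with center $x$ and radius $\sqrt s/2$. By Jensen's inequality, the average of $\phi_\eta(\cdot-\theta)$ over this ball is at least $e^{-\eta s/8}\phi_\eta(x-\theta)$. Thus $h(x,s/2)\le C\bar h(s/4)$. Since $|y|\le1+\min(y^2,|y|)$, we also have
$$t|\bar h'(t)|\le C\{\bar h(t)+\zeta(t)\}\qquad(s/4\le t\le s).$$
Gronwall's inequality now gives $h^*(s/2)\le C\{h^*(s)+\mathcal E\}$.

Because $\Pi$ has finite support, (3.2) shows that $h^*$ is bounded and tends to zero. Let $s_1\ge4s_0$ and $h^{**}=\sup_{s\ge s_1}h^*(s)$. Integrating (3.4) from $s\ge s_1$ to infinity yields
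$$h^{**}\le C\mathcal E+C(h^{**}+\mathcal E)\int_{s_1}^\infty\lambda(s)\frac{\mathrm ds}s .$$
For large $s_1$ this proves (3.3).

We pass from (3.3) to a dominating estimator by a separation argument of the type introduced by Stein (1955). Fix $\omega_0=(\theta_0,\sigma_0)\in\Omega_b$ at which $\delta$ has finite risk; if there is none, $S/m$ dominates $\delta$. Let $\mathcal K$ be the set of measurable functions $k(x,s)$ with $|k|\le1/2$ that vanish for $s<s_0$. It is convex and weak-star compact in $L^\infty$. Since $k-\log(1+k)\le k^2$,
$$R(\omega;\delta(1+k))\le R(\omega;\delta)+Q_\omega(k),\qquad Q_\omega(k)=E_\omega[(\eta\delta-1)k+k^2].$$
Each $Q_\omega$ is finite, convex and weak-star lower semicontinuous on $\mathcal K$.

Given $\Pi$, take $k=-\frac12\operatorname{sgn}(y)\min(|y|,1)$ for $s\ge s_0$. By (3.3) and the bound $h(\theta_0,s_1)\ge c\,\Pi(\{\omega_0\})$,
$$\int Q_\omega(k)\,\mathrm d\Pi=\int(yk+k^2)f_\Pi\le-\frac{c_m}4\mathcal E\le-c_0\,\Pi(\{\omega_0\}),$$
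where $c_0>0$ does not depend on $\Pi$.

The minimax theorem of Fan (1953) gives $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set. Apply it to $\int Q_\omega(k)\,\mathrm d\Pi+c_0\Pi(\{\omega_0\})$, with $\Pi$ ranging over the finitely supported probability measures. We obtain a single $k\in\mathcal K$ with $Q_\omega(k)\le0$ for all $\omega$ and $Q_{\omega_0}(k)\le-c_0$. Then $\delta(1+k)$ dominates $\delta$. ∎

### 3.2. The exact test for generalized Bayes estimators

Let $\pi$ be a measure on $(b,\infty)$ satisfying the following conditions.

(A1) $\pi$ is finite on bounded sets.

(A2) For some $s_0>b^2$ and $K_1\ge1$, $\pi$ has a positive density on $\sigma^2\ge s_0$, and
$$K_1^{-1}t^{-K_1}\le\frac{\pi(t\sigma)}{\pi(\sigma)}\le K_1t^{\,m-1-1/K_1}\qquad(\sigma^2\ge s_0,\ t\ge1).$$

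By Potter's bounds, (A2) holds for every density that is regularly varying at infinity with index below $m-1$.

In this subsection $\delta=\delta_\pi$, and $E[\,\cdot\mid s]$ refers to the posterior $e^{-\eta s/2}\nu(\mathrm d\eta)/M(s)$. The function $\delta=1/E[\eta\mid s]$ is nondecreasing. On $\eta\le1/s_0$, the density of $\nu$ satisfies $\eta\nu(\eta)=\sigma^{1-m}\pi(\sigma)/2$. Hence (A2) gives

$$\nu((0,\eta))\le C\eta\,\nu(\eta')\qquad(\eta\le\eta'\le5\eta\le1/s_0).\tag{3.5}$$

For each fixed $k\ge0$, the substitution $u=\eta s$ and (A2) also give
$$\int(\eta s)^ke^{-\eta s/2}\nu(\mathrm d\eta)\asymp s^{(1-m)/2}\pi(\sqrt s)\qquad(s\ge s_0),$$
the part $\eta>1/s_0$ being exponentially small by (A1). Therefore (3.1) holds, and

$$w(s)\asymp W(\sqrt s),\qquad E[(\eta s)^k\mid s]\le C_k\qquad(s\ge s_0).\tag{3.6}$$

In particular, (1.2) is equivalent to $\int^\infty\lambda(s)\,\mathrm ds/s=\infty$.

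We shall build priors from components whose marginal densities are cut off near $s=T$ and have width only $\sqrt T/N$ in $x$. This divides their contribution to $\Delta$ by $N^p$, which is the source of the logarithm in (1.2). The components are signed measures, but their sum will be nonnegative. Two lemmas provide their factors in $\theta$ and in $\sigma$.

**Lemma 3.2.** *There is a positive, continuous, integrable function $\psi$ on $\mathbf R^p$ with the following properties.*

*(a) $\psi(x/r')\ge c\,\psi(x/r)$ for all $x$ and $r'\ge r>0$.*

*(b) For $r>0$ there is a function $\psi_{r,\sigma}(\theta)$, measurable in $(\theta,\sigma)$, such that $\phi_\eta*\psi_{r,\sigma}=\psi(\cdot/r)$ and*
$$|\psi_{r,\sigma}(\theta)-\psi(\theta/r)|\le\big(e^{\sigma^2/(2r^2)}-1\big)\,\psi(\theta/r).$$

**Proof.** Let $\psi_0(x)=\prod_i(x_i-\sin x_i)/x_i^3$. Then $\psi_0\asymp\prod_i(1+x_i^2)^{-1}$, so (a) holds for any dilate of $\psi_0$. Since
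$$(t-\sin t)/t^3=\tfrac12\int_0^1(1-u)^2\cos(tu)\,\mathrm du,$$
the Fourier transform of $\psi_0$ has compact support. Hence its Laplacian is $\nabla^2\psi_0=k*\psi_0$ for some Schwartz function $k$.

The inequality $\psi_0(x-v)\le C\psi_0(x)\prod_i(1+v_i^2)$ gives $|k|*\psi_0\le C_1\psi_0$. By iteration, $|\nabla^{2j}\psi_0|\le C_1^j\psi_0$. Take $\psi=\psi_0(\cdot/\sqrt{C_1})$, so that $|\nabla^{2j}\psi|\le\psi$, and set
$$\psi_{r,\sigma}(\theta)=\sum_{j\ge0}\frac1{j!}\Big(-\frac{\sigma^2}{2r^2}\Big)^j(\nabla^{2j}\psi)(\theta/r).$$
The bound in (b) is immediate, and the convolution identity follows by taking Fourier transforms. ∎

For $T\ge s_0$, put $\beta_T(s)=M(T)/M(s)$ for $s\le T$, and $\beta_T(s)=(T/s)^D$ for $s>T$. Here $D\ge K$ is a fixed integer.

**Lemma 3.3.** *Let $N$ be an integer with $N=1$ or $N\ge5D$, and let $T\ge5Ns_0$. There is a function $\chi(\eta)$ with the following properties, where $\bar\chi(s)=E[\chi\mid s]$ and $C$ does not depend on $N$ or $T$.*

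*(a) $\chi=0$ for $\eta<N/T$, $\chi=1$ for $\eta\ge N^2/T$, and $|\chi|\le C8^N$.*

*(b) $0\le\bar\chi\le1$, and $1-\bar\chi(s)\le C\beta_T(s)$ for $s\le T$.*

*(c) $0\le-2\delta(s)\bar\chi'(s)\le C\beta_T(s)$ for all $s>0$.*

**Proof.** First let $N\ge5D$. Let $B$ have the beta distribution with parameters $(N,N)$. Its distribution function is a polynomial $\sum_{k=N}^{2N-1}b_kt^k$ with $\sum|b_k|\le2^{N-1}\binom{2N-1}N\le8^N$. Put $\xi=-2\log B$ and
$$F(s)=\int_1^2P(\xi\ge us/T)\,\mathrm du=\int e^{-\eta s/2}\kappa(\eta)\,\mathrm d\eta,\qquad\kappa=\sum_{k=N}^{2N-1}b_k\frac Tk\,1_{(k/T,\,2k/T)} .$$
The function $\kappa$ vanishes outside $(N/T,4N/T)$, and $|\kappa|\le8^NT/N$.

Since $F(s)=E[\min\{(\xi T/s-1)_+,1\}]$, the function $F$ is nonincreasing, and
$$1-F(s)\le P(\xi<2s/T),\qquad s|F'(s)|\le2P(s/T<\xi<2s/T).$$
Now $2(1-B)\le\xi\le2/B$, and
$$E[B^{-D}]=E[(1-B)^{-D}]=\prod_{i=1}^D\frac{2N-i}{N-i}\le4^D .$$
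Markov's inequality therefore gives

$$1-F(s)\le C(s/T)^D,\qquad s|F'(s)|\le C\min\{(s/T)^D,(T/s)^D\}.\tag{3.7}$$

For $N=1$, take instead $\kappa=0$ and $F=0$.

In both cases, let $\nu_0$ be the restriction of $\nu$ to $(0,N/T)$, and define
$$\chi(\eta)=1_{\{\eta\ge N/T\}}+(\nu_0*\kappa)(\eta)/\nu(\eta).$$
The second term is taken as zero outside $(N/T,5N/T)$, where its numerator vanishes. Then (a) follows from (3.5).

Put $\alpha(s)=P(\eta<N/T\mid s)$. The Laplace transform of a convolution is a product, so
$$\bar\chi=1-\alpha(1-F),\qquad-2\delta\bar\chi'=2\delta\alpha'(1-F)+2\delta\alpha|F'| .$$
The function $\alpha$ is nondecreasing, and $2\delta\alpha'=\alpha-\delta E[\eta1_{\{\eta<N/T\}}\mid s]$. Hence
$$0\le2\delta\alpha'\le\min\big\{\alpha,\ \delta E[\eta1_{\{\eta\ge N/T\}}\mid s]\big\}.$$
For $s>T$, the second entry is at most $KsE[\eta(\eta T)^D\mid s]\le C(T/s)^D$ by (3.6). With (3.7), this proves (c) for $s>T$.

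For $s\le T$, let $\bar s=\max(s,T/N)$. Then $\delta(s)\le K\bar s$ and $\alpha(s)\le e^{1/2}M(\bar s)/M(s)$. Moreover,
$$1-F(s)+\bar s|F'(s)|\le C(\bar s/T)^D\le CM(T)/M(\bar s).$$
The first inequality follows from (3.7), or from $\bar s=T$ when $N=1$, and the second from (3.2). Multiplying these bounds proves (b) and the rest of (c). ∎

**Theorem 3.2.** *Assume (A1) and (A2). Then $\delta_\pi$ is admissible on $\Omega_b$ if and only if (1.2) holds.*

**Proof.** Necessity follows from Theorem 3.1 and (3.6). Assume (1.2). We construct priors $\Pi_n$ satisfying the conditions of Lemma 2.1. No constant below depends on $n$, except where this is stated.

*Step 1: the weights.* Let $\gamma_0$ be a Lipschitz constant of $\log\lambda$ as a function of $\log s$. Put $\gamma_1=\gamma_0+m+p$ and $\gamma=2(\gamma_0+\gamma_1)$, and fix an integer $D>\max(K,\gamma+m/2)$. By Lemma 3.3(b) and (3.2), we can fix $A\ge(10D)^2$ so large that

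$$\bar\chi(s)\ge1/2\quad\text{for }s\le T/A,\quad\text{whenever }T/A\ge s_0 .\tag{3.8}$$

Let $T_j=A^j$ and $\lambda_j=\lambda(T_j)$, so that $\sum\lambda_j=\infty$. For large $n$, let $n'\ge n$ be the least integer with $\sum_{j=n}^{n'}\lambda_j\ge n$. For $j\ge n$, define
$$\rho_j=\lambda_jA^{-\gamma_1(j-n')_+},\qquad J_j=\sum_{i\ge j}\rho_i,\qquad a_j=\frac{\rho_jJ_j}Z,\qquad H_j=\sum_{i\ge j}a_i,\qquad\ell_j=\log\frac{H_j}{a_j},$$
where $Z$ is chosen so that $H_n=1$. Then $J_n\ge n$, and

$$J_j^2/2\le ZH_j\le J_j^2,\qquad J_j/(2\rho_j)\le e^{\ell_j}\le J_j/\rho_j .\tag{3.9}$$

Consecutive ratios of the $\rho_j$, and hence of the $J_j$, lie in $[A^{-\gamma/2},A^{\gamma/2}]$. Consecutive ratios of the $a_j$ and of the $H_j$ thus lie in $[A^{-\gamma},A^\gamma]$. In particular, $|\ell_{j+1}-\ell_j|\le2\gamma\log A$.

Let $0<\varepsilon\le1/(2\gamma\log A)$, to be fixed in Step 2. Put $N_j=\lfloor\varepsilon\ell_j\rfloor$ if this number is at least $5D$, and $N_j=1$ otherwise. Put $r_j=\sqrt{T_j}/N_j$. Since $N_{j+1}\le5DN_j$, we have $r_{j+1}\ge2r_j$.

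The minimality of $n'$ gives $J_n\le C(n+\lambda_n)$. Also $\lambda_n\ge cA^{-\gamma_0n}$. Hence $\ell_n=O(n)$ by (3.9), and $r_n\to\infty$. For large $n$, Lemma 3.3 therefore applies to every pair $(N_j,T_j)$ with $j\ge n$, and gives functions $\chi_j$.

*Step 2: the prior.* Write $\psi_j=\psi(\cdot/r_j)$ and $q_j(\theta,\sigma)=\chi_j(\eta)\psi_{r_j,\sigma}(\theta)$. Lemmas 3.2 and 3.3 give

$$q_j\ge\psi_j/3\ \text{ if }\sigma\le r_j,\qquad q_j=0\ \text{ if }\sigma>\sqrt{N_j}\,r_j,\qquad|q_j|\le Ce^{3N_j}\psi_j .\tag{3.10}$$

Define
$$\Pi_n(\mathrm d\theta,\mathrm d\sigma)=\sum_{j\ge n}a_jq_j(\theta,\sigma)\,\mathrm d\theta\,\pi(\mathrm d\sigma).$$
For fixed $n$ and $j\to\infty$, the $N_j$ are bounded and $a_j=O(T_j^{-2(m+p)})$. On the other hand, $\iint|q_j|\,\mathrm d\theta\,\pi(\mathrm d\sigma)=O(T_j^{(m+p)/2})$. The series thus converges in total variation.

To see that $\Pi_n$ is nonnegative, fix $\sigma$, and let $k\ge n$ be the least index with $r_k\ge\sigma$. By (3.10) and Lemma 3.2(a),
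$$\sum_{j\ge k}a_jq_j\ge cH_k\psi_k .$$
If $j<k$ and $q_j\ne0$, then $2^{k-1-j}r_j\le r_{k-1}<\sigma\le\sqrt{N_j}\,r_j$. It follows that $N_j>1$ and $N_j\ge k-j$. Hence
$$a_j=H_je^{-\ell_j}\le H_kA^{\gamma N_j}e^{-N_j/\varepsilon}.$$
For $1/\varepsilon>3+\gamma\log A$, this gives
$$\sum_{j<k}a_j|q_j|\le CH_k\psi_k\sum_{i\ge1}\exp\{-i(1/\varepsilon-3-\gamma\log A)\}.$$
The constants $c$ and $C$ in this step do not depend on $\varepsilon$. Fix $\varepsilon$ so small that the last bound is below $cH_k\psi_k$. Then $\Pi_n$ is a finite prior on $\Omega_b$.

*Step 3: the marginal density.* By Lemma 3.2(b),
$$f_{\Pi_n}=c_ms^{m/2-1}M(s)\,h(x,s),\qquad h=\sum_{j\ge n}a_j\psi_j(x)\bar\chi_j(s).$$
Given $j$, keep only the terms with $i>j$ and $T_{i-1}\ge s$. By (3.8), Lemma 3.2(a) and $H_{i+1}\ge A^{-\gamma}H_i$, we obtain

$$h(x,s)\ge cH_j\psi_j(x)\min\{1,(T_j/s)^\gamma\}\qquad(j\ge n).\tag{3.11}$$

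The case $j=n$ shows that $\liminf f_{\Pi_n}>0$ everywhere.

*Step 4: the excess Bayes risk.* Write $\beta_j=\beta_{T_j}$ and $y=\delta/\delta_{\Pi_n}-1=-2\delta\,\partial_sh/h$. By Lemma 3.3(c),
$$0\le yh\le C\sum_ja_j\psi_j\beta_j .$$
Since $y\ge0$, we have $L(1+y)\le y^2/2$. By (3.2), $\sum_j\beta_j(s)\le C$ for all $s$. The Schwarz inequality and (3.11) now give
$$L(1+y)\,h\le C\sum_j\frac{a_j^2}{H_j}\,\psi_j(x)\,\beta_j(s)\max\{1,(s/T_j)^\gamma\}.$$
Here $\int\psi_j\,\mathrm dx=Cr_j^p$. Because $M$ decreases and $D>\gamma+m/2$,
$$\int_0^\infty\beta_j(s)\max\{1,(s/T_j)^\gamma\}\,s^{m/2-1}M(s)\,\mathrm ds\le CT_j^{m/2}M(T_j).$$
Using (3.9) and $N_j\ge c(1+\ell_j)$, we arrive at

$$\Delta(\Pi_n,\delta)\le C\sum_{j\ge n}\frac{a_j^2\,w(T_j)}{H_jN_j^p}\le\frac C{J_n^2}\sum_{j\ge n}\frac{\rho_j^2\,w(T_j)}{(1+\ell_j)^p}.\tag{3.12}$$

Since $\rho_j\le\lambda_j$, we have $\rho_jw(T_j)\le\{\log(2+w(T_j))\}^p$. The bound $\Lambda(w)\le Cw^{-1/2}$ for $w\ge1$, followed by (3.9), gives
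$$\log(2+w(T_j))\le C\{1+\log^+(1/\rho_j)\}\le C(1+\ell_j)\{1+\log^+(1/J_j)\}.$$
Finally $\rho_j=J_j-J_{j+1}$, so (3.12) yields
$$\Delta(\Pi_n,\delta)\le\frac C{J_n^2}\int_0^{J_n}\{1+\log^+(1/u)\}^p\,\mathrm du\le\frac Cn .$$
Lemma 2.1 completes the proof. ∎

**Example 3.1.** Let $\pi(\sigma)=\sigma^{-a-1}e^{-v/(2\sigma^2)}$ on $\sigma>b$, where $a>-m$, $v\ge0$ and $b+v>0$. Then $W(\sigma)\asymp\sigma^{p-a}$, so $\delta_\pi$ is admissible if and only if $a\ge p$. In the unrestricted problem, this says that the conjugate estimator $(S+v)/(m+a)$, $v>0$, is admissible exactly when $a\ge p$. Similarly, the half-Cauchy prior $\pi(\sigma)=(1+\sigma^2)^{-1}$ gives an admissible estimator exactly when $p=1$. Thus a proper prior on the variance need not give an admissible estimator.

**Example 3.2.** Suppose that (A1) holds and that $\pi(\sigma)=\sigma^{-p-1}(\log\sigma)(\log\log\sigma)^a$ for large $\sigma$. With $t=\log\sigma$, the integral in (1.2) behaves like $\int^\infty(\log t)^{p-a}\,\mathrm dt/t$. Hence $\delta_\pi$ is admissible if and only if $a\le p+1$. Without the logarithmic factor, the integral would diverge only for $a\le1$.

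### 3.3. Inadmissibility of location invariant minimax estimators

For minimax estimators, the assumptions of Theorem 3.1 need not be imposed in advance.

**Theorem 3.3.** *No function of $S$ alone is both minimax and admissible on $\Omega_b$.*

**Proof.** Suppose that $\delta(S)$ is both. Then $R(\sigma;\delta)\le R_0$ for all $\sigma>b$.

We first check that $\delta$ is monotone. Apply the separation argument in the proof of Theorem 3.1 to the observation $S$ alone, with perturbations $k(s)$ on all of $s>0$. The functions $Q_\omega$ are finite because the risk is finite. Since $\delta$ is admissible, there must be finitely supported priors $\Pi_n$, each with mass one at a fixed point, such that
$$\int\min(y_n^2,|y_n|)f_{\Pi_n}\,\mathrm ds\to0,\qquad y_n=\delta/\delta_{\Pi_n}-1 .$$
Along a subsequence, $\delta_{\Pi_n}\to\delta$ a.e. Each $\delta_{\Pi_n}$ is nondecreasing, so we may take $\delta$ to be nondecreasing.

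Let $V\sim\chi_m^2$ and $s_0>b^2$. Evaluating the risk at $\sigma^2=s\ge s_0$ and using monotonicity gives
$$R_0\ge\min\{P(V\le1),P(V\ge1)\}\,L(\delta(s)/s).$$
Hence (3.1) holds.

Put $u(s)=m\delta(s)/s$. We integrate the inequality $R(\sigma;\delta)-R_0\le0$ against $\mathrm d\sigma^2/\sigma^2$ over $s_0<\sigma^2<T$, first for fixed $V=S/\sigma^2$. The range $\sigma^2V<s_0$ contributes at least $-L(V/m)|\log V|$. After the substitution $s=\sigma^2V$, the remaining range contributes
$$\int_{s_0}^T\Big\{\frac Vm\big(u(s)-1\big)-\log u(s)\Big\}\frac{\mathrm ds}s+O\big((1+V)|\log V|\big),$$
uniformly in $T$. Taking expectations, we get $\int_{s_0}^\infty L(u(s))\,\mathrm ds/s<\infty$.

By (3.1), $(1/u-1)^2\le CL(u)$ on $[s_0,\infty)$. The Schwarz inequality then gives
$$\log M(T)=-\frac m2\int_{s_0}^T\frac{\mathrm ds}{s\,u(s)}+O(1)=-\frac m2\log T+O(\sqrt{\log T}).$$
Thus $w(T)=T^{p/2+o(1)}$, and Theorem 3.1 shows that $\delta$ is inadmissible. This is a contradiction. ∎

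For $\delta^+$ an improvement can be written down. We use the known fact that the Stein estimator
$$\delta^{ST}=\min\{S/m,\ (S+|X|^2)/(m+p)\}$$
has risk at most $R_0$ under the entropy loss (Stein, 1964; Brewster and Zidek, 1974).

**Proposition 3.1.** *The estimator $\delta^+(S)-S/m+\delta^{ST}$ has strictly smaller risk than $\delta^+$ at every point of $\Omega_1$.*

**Proof.** Let $U=S/m-\delta^{ST}\ge0$. For $d>U$,
$$L(\eta(d-U))-L(\eta d)=-\eta U-\log(1-U/d).$$
This is strictly decreasing in $d$ when $U>0$, an event of positive probability. Its expectation is nonpositive at $d=S/m$. Since $\delta^+(s)=s/E[V\mid V<s]>s/m$, its expectation is negative at $d=\delta^+(S)$. ∎
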